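# On the undecidability of time-uniform convergence of particle filters with Laplace and split-Gaussian importance distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study particle filters for time-varying Poisson regression that use the Laplace, split-Gaussian or optimal importance distribution, with multinomial resampling at every step. We prove that no algorithm can decide whether such a filter converges uniformly in time, the error being averaged over data generated by the model. From any Turing machine we construct a model with a rational nilpotent transition matrix, identity noise covariance and periodic covariates. If the machine runs forever, all three filters converge uniformly in time. If it halts, then for every number of particles, all the particles escape to infinity in probability. A second construction exchanges the two cases. Hence no effectively verifiable condition characterizes either uniform convergence or its failure.

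*Keywords:* Particle filters; time-uniform convergence; Poisson regression; undecidability.

## 1. INTRODUCTION

This paper asks whether it is possible to tell, from a model and an importance distribution, if a particle filter will remain accurate. We consider the Poisson regression models

$$y_k\sim\mathrm{Poisson}(\exp(\beta_k^Tx_k)),\qquad x_k\sim\mathcal N(A_kx_{k-1},Q_k).\tag{1}$$

Kokkala and Särkkä (2015) showed that Laplace importance distributions have unbounded weights in these models, and that a split-Gaussian modification (Geweke, 1989) makes the weights bounded. They also noted that the available convergence conditions are only sufficient, and that finding necessary ones is an open problem.

At a fixed time, consistency does not require bounded weights (Douc and Moulines, 2008). A recursive filter, however, needs one number of particles to serve at all times, and this is the form of the problem that we address. Time-uniform convergence is known under strong mixing (Del Moral and Guionnet, 2001). On non-compact spaces there are stability results for the asymptotic variance (Whiteley, 2013; Douc et al., 2014), and van Handel (2009) reduced time-average convergence to tightness of the particles. Recent work gives uniform bounds for time-homogeneous Feynman–Kac models under Lyapunov conditions, together with examples of divergence (Caffarel et al., 2025; Del Moral et al., 2026). For suitable confining likelihoods, there are bounds that depend logarithmically on the horizon (Del Moral and Gerber, 2026).

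Our main contribution is to prove that such conditions can never be completed to a checkable characterization. For the Laplace, split-Gaussian and optimal importance distributions, time-uniform convergence is undecidable within the class (1). This holds even when the state is a finite moving average of white noise and the exact filter forgets its initial condition exponentially fast. To our knowledge, this is the first undecidability result for the convergence of particle filters.

The starting point is the mode equation of Kokkala and Särkkä (2015, Theorem 8). Far from the origin, it maps a predicted log-intensity $m$ to $\min(m,0)$ plus a logarithmic term. The ancestral line of a particle can therefore evaluate a rectifier network. Kelly and Stuart (2019) similarly treated optimal particles as a perturbed deterministic recursion, for linear measurements.

Networks of this kind can simulate Turing machines (Siegelmann and Sontag, 1995). Stability is also undecidable for piecewise affine systems (Blondel et al., 2001a,b) and for constrained random walks (Gamarnik, 2002). Two obstacles prevent a direct use of these results. First, Gaussian noise destroys such computations on bounded state spaces (Maass and Sontag, 1999), and here resampling also biases the noise. We let the computation grow in scale, and use the logarithmic term to make it detect its own loss of precision. Second, stability for each number of particles does not by itself give convergence uniformly in time. For this we show that rare large counts return the filter to the true state often enough.

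## 2. PARTICLE FILTERS AND THEIR UNIFORM CONVERGENCE

### 2.1 Models and filters

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, $N$ for the number of particles, and $\ell=\log N$. The positive constants $C$ and $\kappa$ may depend on the model and change from line to line. They do not depend on $N$ or on time.

**Definition 1.** (Model class). The class $\mathcal M$ consists of the models (1) with $x_0=0$ and $Q_k=I$ in which each $\beta_k$ is a standard basis vector, each $A_k$ is rational, the sequence $(A_k,\beta_k)$ is periodic, and all sufficiently long products $A_kA_{k-1}\cdots A_j$ vanish.

In these models, all moments of $x_k$ and $y_k$ are bounded uniformly in $k$.

Let $g(y\mid s)=\exp(ys-e^s)/y!$. Given a parent $x'$ and a count $y$, put $m=\beta_k^TA_kx'$. The optimal importance density of the observed coordinate $s=\beta_k^Tx_k$ is

$$q^*(s)=\frac{g(y\mid s)\,\mathcal N(s\mid m,1)}{p(y\mid m)}.$$

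Its mode and its Laplace variance are

$$\hat s=\psi(m+y),\qquad P=(1+e^{\hat s})^{-1},\tag{2}$$

where $\psi$ is the inverse of $s\mapsto s+e^s$. With $\zeta\sim\mathcal N(0,1)$, we consider three importance distributions $q$:

- *Laplace:* $s=\hat s+\sqrt P\zeta$.
- *Split-Gaussian:* $s=\hat s+\sqrt P\zeta$ if $\zeta\ge0$, and $s=\hat s+\zeta$ otherwise.
- *Optimal:* $s\sim q^*$.

The other coordinates are drawn from the dynamic model. The filter starts with $N$ particles at $0$, and step $k$ is as follows.

1. Each particle independently produces one child, with weight $w=p(y\mid m)\,q^*(s)/q(s)$.
2. The estimate $\pi_k^N$ is the normalized weighted empirical measure of the children.
3. The *particles at time $k$*, denoted by $x_k^{(i)}$, are $N$ independent draws from $\pi_k^N$.

The exact filter is $\pi_k=p(x_k\mid y_{1:k})$. Test functions $\phi$ are Borel functions with values in $[0,1]$. Expectations are over both the algorithm and the data generated by the model.

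### 2.2 The main result

**Definition 2.** (Uniform convergence and divergence). The filter *converges uniformly* if

$$\lim_{N\to\infty}\ \sup_{k}\ \sup_\phi\ \mathbb E\,|\pi_k^N\phi-\pi_k\phi|=0.\tag{3}$$

It *diverges* if, for every $N$, $\min_i\|x_k^{(i)}\|\to\infty$ in probability as $k\to\infty$.

The errors are bounded, so (3) implies the same statement for all their moments. For a divergent filter, indicators of large balls show that $\sup_\phi\mathbb E|\pi_k^N\phi-\pi_k\phi|\to1$ as $k\to\infty$, for every $N$.

**Theorem 3.** (Undecidability of uniform convergence). There is an algorithm that turns a Turing machine with a given input into two models in $\mathcal M$. Each has a constant nilpotent transition matrix, and their dimensions and covariates do not depend on the machine. For each of the three importance distributions, the filter behaves as follows.

| | The machine halts | The machine runs forever |
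|---|---|---|
| Model I | diverges | converges uniformly |
| Model II | converges uniformly | diverges |

The proof occupies Sections 3–5.

**Corollary 4.** (No complete criterion). Fix one of the three importance distributions. Neither the models in $\mathcal M$ that satisfy (3) nor those that violate it form a recursively enumerable set.

**Proof.** By Model I or Model II, respectively, an enumeration would give an enumeration of the non-halting machines. ∎

Thus any sufficient condition for (3) that can be confirmed by a finite computation misses some convergent filter. Likewise, any necessary condition that can be refuted by a finite computation is satisfied by some divergent filter.

## 3. IMPORTANCE DISTRIBUTIONS AND FINITE TIME INTERVALS

The results of this section hold for every model in $\mathcal M$ and all three importance distributions.

### 3.1 A single step

**Lemma 5.** (Modes, noise and weights).

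(a) The function $\psi$ is 1-Lipschitz, and $|\psi(t)-\min(t,0)|\le1+\log(1+|t|)$. For $t\ge1$, also $|\psi(t)-\log t|\le1$.

(b) The draw $s\sim q$ can be realized with $|s-\hat s|\le|\zeta|$, where $\zeta$ is standard normal.

(c) With probability at least $1/3$, the draw satisfies $|s-\hat s|\le1$ and
$$w\ge\frac{p(y\mid m)}{4\sqrt{2+|m|+y}}.$$

(d) If $w$ is instead evaluated at $s\sim\mathcal N(m,1)$ and $y\sim g(\cdot\mid s)$, then $\mathbb P(\log w>t)\le C\exp(-\kappa t^{1/4})$ for $t>0$, uniformly in $m$.

**Proof.** (a) We have $0<\psi'<1$. For $t\le1$, $\psi(t)\le0$ and $t-1\le\psi(t)\le t$. For $t\ge1$, $t/2\le e^{\psi(t)}\le t$.

(b) Only $q^*$ needs an argument. Since $(\log q^*)''=-(1+e^s)\le-1$, the function $q^*(s)e^{(s-\hat s)^2/2}$ decreases as $s$ moves away from $\hat s$. Conditionally on either side of the mode, $|s-\hat s|$ is therefore stochastically smaller than $|\zeta|$.

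(c) The event $0\le\zeta\le1$ has probability above $1/3$. By (b), this settles the optimal case. In the other two cases, it gives $s\in[\hat s,\hat s+\sqrt P]$. On this interval, $|(\log q^*)''|\le e/P$ and $q\le(2\pi P)^{-1/2}$. The monotonicity in (b) gives $q^*(\hat s)\ge(2\pi)^{-1/2}$. Hence $q^*/q\ge e^{-e/2}\sqrt P\ge\sqrt P/4$. Finally, $1/P\le2+|m|+y$.

(d) The optimal weight is $p(y\mid m)\le1$. The curvature of $-\log q^*$ is at least $1$ to the left of $\hat s$ and at least $1/P$ to its right. The split-Gaussian weight is therefore at most $\sqrt{2\pi}\,g(y\mid\hat s)\mathcal N(\hat s\mid m,1)\le1$.

For the Laplace weight, put $\lambda=e^s$ and $d=\hat s-s$. Then $2\log w\le d^2(1+\lambda e^d)$, and (2) gives

$$d+\lambda(e^d-1)=y-\lambda-(s-m)=:Z\sqrt{1+\lambda}.$$

By Bernstein's inequality for the Poisson distribution, $Z$ has exponential tails uniformly in $m$.

If $d\ge0$, then $d\le Z/\sqrt{1+\lambda}$ and $1+\lambda e^d\le(1+\lambda)(1+Z)$.

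If $d<0$, then $\sqrt{1+\lambda}\,(1-e^d)\le|Z|$. Since $1-e^d\ge|d|e^{d/2}$, this gives $\lambda d^2e^d\le Z^2$. If $d\le-1$, it also gives $\sqrt{1+\lambda}\le2|Z|$, whence $|d|\le2Z^2$.

In all cases $\log w\le C(1+Z^4)$. ∎

### 3.2 Accuracy and forgetting

In the next two lemmas, the filter starts at an arbitrary time, relabelled $0$. A superscript $\mu$ indicates that the state at that time has law $\mu$. The first proof truncates the density ratio, as Chatterjee and Diaconis (2018) do for importance sampling.

**Lemma 6.** (Accuracy over a finite interval). Start from $N$ given particles of norm at most $\ell^{3/4}$, with empirical measure $\mu$. Then, for $T\ge1$,

$$\mathbb E^\mu|\pi_T^N\phi-\pi_T^\mu\phi|\le CT\exp(-\kappa\ell^{1/4}).$$

**Proof.** All densities refer to $\mathbb P^\mu$. Write $w_k$ for the weight as a function of $(x_{k-1},x_k,y_k)$, and define

$$\gamma_k(x)=\frac{p(y_{k+1:T}\mid x_k=x)}{p(y_{k+1:T}\mid y_{1:k})},\qquad V_k=\frac{w_k\,\gamma_k(x_k)}{p(y_k\mid y_{1:k-1})}.$$

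We first bound $V_k$ along the true trajectory. Direct integration shows that

$$\omega=\gamma_k(x_k)\,\frac{p(x_{k+1}\mid y_{1:k})}{p(x_{k+1}\mid x_k)}$$

has mean one. The transition density is at most one, so

$$V_k\le w_k\cdot\omega\cdot p(y_k,x_{k+1}\mid y_{1:k-1})^{-1}.$$

Each factor exceeds $N^{1/6}$ with probability at most $C\exp(-\kappa\ell^{1/4})$. For the first two, use Lemma 5(d) and Markov's inequality. For the third, consider the set $\{y\le N^{1/12},\ \|x\|\le\ell/24\}$. Its counting–Lebesgue measure is $N^{1/12+o(1)}$, so the part of it on which the density is below $N^{-1/6}$ has probability at most $N^{-1/12+o(1)}$. Given $x_0$, the states are Gaussian with means $O(\ell^{3/4})$ and bounded covariances. Hence $(y_k,x_{k+1})$ lies outside the set with probability $O(N^{-1/24})$. We conclude that

$$\eta:=\mathbb P^\mu\Big(\max_{k\le T}V_k>\sqrt N\Big)\le CT\exp(-\kappa\ell^{1/4}).$$

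Let $L_k$ be the product of the average weights at steps $1,\dots,k$, divided by $p(y_{1:k})$. Under $\mathbb P^\mu$ this is a martingale of mean one for the filtration of the counts and the particles. Thus the event $\mathcal A=\{\max_{k\le T}L_k\le N^{1/6}\}$ has probability at least $1-N^{-1/6}$.

Now condition on $y_{1:T}$, and regard $\pi_k^N$ as a measure on ancestral paths. Put $\Phi=\phi(x_T)\prod_k\mathbf 1\{V_k\le\sqrt N\}$ and

$$\chi_k(x_{0:k})=\gamma_k(x_k)\,\mathbb E^\mu[\Phi\mid x_{0:k},y_{1:T}],\qquad M_k=L_k\,\pi_k^N\chi_k.$$

The process $M_k$ is a martingale, with $M_0=\mathbb E^\mu[\Phi\mid y_{1:T}]\le1$ and $M_T=L_T\pi_T^N\Phi$. Indeed, $M_k/L_{k-1}$ is the average of $N$ conditionally independent variables $w_k\chi_k/p(y_k\mid y_{1:k-1})$, and its conditional mean is $\pi_{k-1}^N\chi_{k-1}$.

These variables lie in $[0,\sqrt N]$. The conditional variance of $M_k$ is therefore at most $L_{k-1}M_{k-1}N^{-1/2}$. Stopping when $L_k$ first exceeds $N^{1/6}$ gives

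$$\mathbb E^\mu[\mathbf 1_{\mathcal A}(M_T-M_0)^2]\le TN^{-1/3}.$$

The same martingale identity, applied to $\phi-\Phi\ge0$, shows that $L_T\pi_T^N(\phi-\Phi)$ has mean at most $\eta$. Consequently,

$$\mathbb E^\mu\big[\mathbf 1_{\mathcal A}|L_T\pi_T^N\phi-\pi_T^\mu\phi|\big]\le\sqrt T\,N^{-1/6}+2\eta.$$

Apply this to $\phi$ and to $1$, and use $|\pi_T^N\phi-\pi_T^\mu\phi|\le|L_T\pi_T^N\phi-\pi_T^\mu\phi|+|L_T-1|$. ∎

Log-concavity was used to prove filter stability by Whiteley (2021). We combine it with exponential weights in the manner of Combes and Thomas (1973).

**Lemma 7.** (Forgetting). For all counts, all initial states $x,x'$ and all $T\ge1$,

$$|\pi_T^{\delta_x}\phi-\pi_T^{\delta_{x'}}\phi|\le Ce^{-\kappa T}\|x-x'\|.$$

**Proof.** The posterior of $\mathbf x=(x_1,\dots,x_T)$ has potential

$$\tfrac12|\mathcal L\mathbf x-(A_1x,0,\dots,0)|^2-\sum_k\log g(y_k\mid\beta_k^Tx_k),$$

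where $\mathcal L\mathbf x=(x_1,\,x_2-A_2x_1,\dots)$. Long products of the $A_k$ vanish, so $\mathcal L^{-1}$ is bounded uniformly in $T$. Hence the block tridiagonal matrix $\mathcal H=\mathcal L^T\mathcal L$ satisfies $\mathcal H\ge2aI$, with $a>0$ independent of $T$.

Let $\mathcal W$ multiply block $k$ by $e^{\kappa k}$. The operator norm of $\mathcal W\mathcal H\mathcal W^{-1}-\mathcal H$ is at most $C(e^\kappa-1)$, which is at most $a$ for small $\kappa$.

Run the Langevin diffusions of the two posteriors with the same Brownian motion, and let $\delta$ be their difference. Each likelihood term is convex and involves only one block, so it cannot increase $|\mathcal W\delta|$. Therefore

$$\frac12\frac{d}{dt}|\mathcal W\delta|^2\le-a|\mathcal W\delta|^2+C\|x-x'\|\,|\mathcal W\delta|.$$

The potentials are strongly convex, so the diffusions converge to the posteriors. In the limit we obtain a coupling in which the states at time $T-1$ differ by at most $Ce^{-\kappa T}\|x-x'\|$.

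Finally, the gradient of $\mathbb E[\phi(x_T)\mid x_{T-1},y_T]$ in $x_{T-1}$ is the transpose of $A_T$ applied to the conditional covariance of $x_T$ and $\phi(x_T)$. It is bounded by Lemma 5(b). ∎

## 4. POISSON REGRESSION MODELS THAT SIMULATE A MACHINE

We first construct models with periodic $A_k$. The transition matrix is made constant in Section 5.3.

### 4.1 A simulation that monitors its own error

We use the following form of Minsky's (1967) theorem. There is a fixed two-counter machine such that, from a Turing machine and its input, one can compute initial counter values for which it halts exactly when the Turing machine does. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. We make the halting state absorbing.

Encode a configuration by a vector $c$ consisting of the indicators of the instructions and the numbers $r_j=2^{-(\text{counter }j)}$, $j=1,2$. Let $h(c)$ be the coordinate of the halting state, and let $c^0$ be the initial code.

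On codes, $\max(2r_j-1,0)$ indicates that counter $j$ is zero. The indicator $I_e(c)$ that a transition $e$ applies can thus be written using affine functions, minima and maxima. The transition itself is an affine map $T_e$, which is nonnegative on codes. Hence

$$F(c)=\sum_e\min(I_e(c),T_e(c)),$$

with coordinatewise minima, sends each code to its successor. Let the integer $\Lambda\ge2$ be a Lipschitz constant of $F$.

Each of our two variants has a working state $v$, an update $U$, a restart map $J$, a restart signal $S$ and a stop signal $H$:

| | $v$ | $U(v)$ | $J(v)$ | $S(v)$ | $H(v)$ |
|---|---|---|---|---|---|
| I | $c$ | $F(c)$ | $c^0$ | $h(c)$ | $0$ |
| II | $(c,a,b)$ | $(F(c),2a,b)$ | $(c^0,b/2,b/2)$ | $2a-1$ | $h(c)$ |

Variant I restarts the machine whenever it halts. Variant II restarts it after longer and longer trials, a device also used in mortality reductions (cf. Blondel et al., 2001a). We call Variant I with a halting machine, and Variant II with a non-halting machine, the *persistent cases*. The other two are the *mortal cases*.

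We add a scalar $u$, which will bound the simulation error, and a scalar $z$, which records an alarm. Put $\theta=(v,u,z)$, let $\sigma(t)=\min(\max(t,0),1)$ act coordinatewise, and set

$$\rho=\sigma(5S-2),\qquad\alpha=\max\{\min(S,1-S),\,H,\,u,\,z\}.$$

Define $f(\theta)=(f_v,f_u,f_z)$ by

$$\begin{aligned}f_v&=\max\{\sigma(U(v))-\rho,\ \sigma(J(v))-1+\rho,\ 0\},\\ f_u&=\max\{\sigma(\Lambda u)-\rho,\ 0\},\\ f_z&=\sigma(5\alpha-1).\end{aligned}$$

Every $\theta$ is of exactly one of three types:

- *Alarm:* $\alpha\ge2/5$. Then $f_z=1$.
- *Run:* $\alpha<2/5$ and $S<2/5$. Then $(f_v,f_u)=(\sigma(U(v)),\sigma(\Lambda u))$.
- *Restart:* $\alpha<2/5$ and $S>3/5$. Then $(f_v,f_u)=(\sigma(J(v)),0)$.

Finally we introduce an amplitude $R$. For $X=(R,R\theta)$ with $R>0$, define $G(X)=(G_R,G_\theta)$ by

$$G_R=2R\,\sigma(3-4z),\qquad G_\theta=\min(2Rf(\theta),G_R).$$

For $R\le0$, put $G(X)=0$. All coordinates of $G$ lie in $[0,G_R]$, and for $R>0$,

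$$\begin{aligned}G(X)&=2R\,(1,f(\theta))&&\text{if there is no alarm},\\ G(G(X))&=0&&\text{if there is an alarm}.\end{aligned}\tag{4}$$

The second identity holds because an alarm makes the $z$-coordinate of $G(X)$ equal to $G_R$.

### 4.2 The regression model

Replace every additive constant and clipping level above by that constant times $\max(R,0)$. This expresses $G$ through rational linear maps, minima and maxima. Let $\nu(x)=\min(x,0)$, coordinatewise. From the identities $x=\nu(x)-\nu(-x)$ and $\min(x,x')=x'+\nu(x-x')$, we can compute rational matrices such that

$$G=W_{r+1}\circ\nu\circ W_r\circ\cdots\circ\nu\circ W_1.$$

By adding an unused coordinate, we arrange that the first coordinate of $W_1X$ is $R$. We pad all intermediate vectors with zeros to a common dimension $n$, at least twice the dimension of $X$.

A *layer with matrix $W$* is a block of $n$ time steps. Its first transition matrix is $W$, its other transition matrices are $I$, and its $j$th step observes coordinate $j$.

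**Definition 8.** (Simulating model). One period consists of $r+2$ layers, and thus of $p=n(r+2)$ steps. The layer matrices, padded with zeros, are

$$W_1B,\quad W_2,\ \dots,\ W_r,\quad\begin{pmatrix}W_{r+1}\\-W_{r+1}\end{pmatrix},\quad\begin{pmatrix}-I&-I\\ I&I\end{pmatrix}.$$

Here $B$ acts on the two output blocks $(o,o')$ of the last layer by

$$B(o,o')=-o'+K\,o_R\,e_u,$$

where $e_u$ is the unit vector of the $u$-coordinate. The integer $K$ is fixed in (8).

The product of the last two layer matrices is zero, so the model belongs to $\mathcal M$.

Along an ancestral line, write $X_t=Bx_{tp}$. Realize all draws as in Lemma 5(b). Let $D_t$ be the sum, over the steps $tp<k\le(t+1)p$, of $y_k$ and the largest absolute value of the $Nn$ standard normal variables used at step $k$. For each fixed $j$,

$$\sup_t\mathbb ED_t^j\le C(1+\ell)^{j/2}.\tag{5}$$

**Lemma 9.** (Motion of an ancestral line). There is a Lipschitz map $\Psi$ such that every ancestral line satisfies

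$$\|X_{t+1}-\Psi(X_t)\|\le\Delta_t,\tag{6}$$

with $\Delta_t=CD_t$. Moreover,

$$\begin{gathered}\Psi(X)=G(X)+K\psi(\tilde R)\,e_u+E,\\ \max\{|\tilde R-G_R(X)|,\ \|E\|\}\le C_0\log(2+\|X\|),\end{gathered}\tag{7}$$

where the integer $C_0$ is computable from the $W_j$ and does not depend on $K$.

**Proof.** Within a layer, each coordinate of $Wx$ accumulates noise, passes once through $\psi(\cdot+y)$, and accumulates more noise. Since $\psi$ is 1-Lipschitz, the output is within $D_t$ of $\psi(Wx)$. Let $\Psi$ be the composition of these noiseless layer maps, beginning with $X\mapsto\psi(W_1X)$ and followed by $B$. This gives (6).

By Lemma 5(a), replacing each $\psi$ by $\nu$ changes every intermediate vector by at most $C_0\log(2+\|X\|)$, with $C_0$ obtained from the matrix norms. After this replacement, the last layer has input $(G,-G)$ and output $o'=-G$, because $G\ge0$. Before the replacement, $o_R=\psi(\tilde R)$, where $\tilde R$ is the corresponding input. This gives (7). ∎

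We now fix

$$C_1=4C_0+3,\qquad K=2C_1.\tag{8}$$

By (7) and Lemma 5(a),

$$\|\Psi(X)-G(X)\|\le C\log(2+\|X\|).\tag{9}$$

### 4.3 Perturbed orbits

In this subsection, $X_t$ is any deterministic sequence satisfying (6) for some numbers $\Delta_t$. We write $X_t=(R_t,R_t\theta_t)$ when $R_t>0$. Call $X$ *regular* if $R\ge R_*$ and $\|X\|\le2R$, where $R_*$ is a sufficiently large constant.

**Lemma 10.** (A regular step). Suppose that $X_t$ is regular, $\theta_t$ is not an alarm, and $\Delta_t\le\log R_t$. Put $\varepsilon_t=(\log R_t)/(2R_t)$. Then $X_{t+1}$ is regular, $3/2\le R_{t+1}/R_t\le3$, $\varepsilon_{t+1}\le\frac34\varepsilon_t$, and

$$\|\theta_{t+1}-f(\theta_t)-2C_1\varepsilon_te_u\|\le C_1\varepsilon_t.\tag{10}$$

**Proof.** By (4), (7) and Lemma 5(a),

$$X_{t+1}=2R_t(1,f(\theta_t))+K(\log R_t+O(1))\,e_u+E',$$

with $\|E'\|\le(2C_0+1)\log R_t$. Divide by the first coordinate and use $\|f\|\le1$. The left side of (10) is then at most $(4C_0+2+o(1))\varepsilon_t$ as $R_t\to\infty$. All claims follow for large $R_*$. ∎

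The point of (10) is that $u$ gains at least $C_1\varepsilon_t$ at every step, while every other coordinate is perturbed by at most that amount.

**Lemma 11.** (Persistent cases). In a persistent case, for every sufficiently large $\bar R$ there is a nonempty open set $O$ with the following property. If $X_0\in O$ and $\Delta_t\le\log\bar R+t/3$ for all $t$, then $R_t\ge\bar R(3/2)^t$ for all $t$.

**Proof.** Let $\theta^0$ have $c=c^0$ and $u=z=0$, with $a=b=1$ in Variant II. Take

$$O=\{\bar R<R<2\bar R,\ \|\theta-\theta^0\|<1/\bar R\}.$$

Lemma 10 applies until the first alarm, so it suffices to exclude alarms. Until then, the perturbation entering $\theta_t$ is at most $\eta(3/4)^t$, where $\eta\to0$ as $\bar R\to\infty$. For $t=0$ this refers to the initial error.

The exact orbit of $\theta^0$ under $f$ has $\alpha=0$ and consists of cycles $j=0,1,\dots$. Cycle $j$ begins at a time $t_j$ and has $n_j$ run steps followed by a restart. In Variant I, $n_j$ is the halting time. In Variant II, the cycle begins with $a=b=2^{-j}$, so $n_j=j$ and $t_j=j(j+1)/2$. In both variants,

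$$\eta'=\eta\sum_{j\ge0}(n_j+1)\Lambda^{n_j}(3/4)^{t_j}$$

is finite. Choose $\bar R$ so large that $\eta'\le1/20$.

Suppose inductively that the perturbed orbit has so far had $\alpha\le1/5$ and has run and restarted at the same times as the exact orbit. A restart erases the errors in $c$ and $u$, and a run step multiplies them by at most $\Lambda$. These errors are therefore at most $\eta'$. Also $z\le\eta$, since $f_z=0$ when $\alpha\le1/5$.

In Variant II, the error in $b$ is halved at each restart, so it is at most $2^{-j}\eta'$ during cycle $j$. After at most $j$ doublings, the error in $a$ is at most $2\eta'$.

Thus $S$ is within $4\eta'\le1/5$ of its exact value, which is either $1$ or nonpositive. Hence $\alpha\le1/5$ again, and the two orbits take the same type of step. ∎

**Lemma 12.** (Mortal cases). In a mortal case, the following holds for all sufficiently large $\Delta$. If $\|X_0\|\le e^\Delta$ and $\Delta_t\le\Delta$ for $t<\Delta^2$, then $\|X_t\|\le\Delta^3$ for some $1\le t\le\Delta^2$.

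**Proof.** Since $\Psi$ is Lipschitz, $\log(2+\|X_t\|)\le C\Delta^2$ throughout this interval. By (9),

$$\|X_{t+1}-G(X_t)\|\le C\Delta^2.$$

Suppose that $\|X_t\|>\Delta^3$ for all $1\le t\le\Delta^2$. These states are regular, because the coordinates of $G$ lie in $[0,G_R]$. There is no alarm for $1\le t\le\Delta^2-2$, since (4) would then give $\|X_{t+2}\|\le C\Delta^2$. The amplitude therefore grows by a factor between $3/2$ and $3$ at each step.

At time $t_0=\lceil3\Delta\rceil+1$, we thus have $\Delta\le\log R_{t_0}\le C\Delta$. From then on Lemma 10 applies. It has two consequences.

*Restarts must keep occurring.* After any step, $u_{t+1}\ge C_1\varepsilon_t\ge1/R_t$. Each run step at least doubles $u$, until $u$ causes an alarm. So there is a restart within $\log_2R_t+2$ steps after $t$, and $\log R$ at most triples in that time. Any fixed number of restarts therefore occurs by time $O(\Delta)$.

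*After a restart, $u$ bounds the simulation error.* Let $d_t$ be the distance between $c_t$ and the exact code after the same number of run steps. If step $t$ is a restart, then $d_{t+1}\le C_1\varepsilon_t\le u_{t+1}$. If it is a run step and $d_t\le u_t$, then

$$d_{t+1}\le\min(\Lambda d_t,1)+C_1\varepsilon_t\le\sigma(\Lambda u_t)+C_1\varepsilon_t\le u_{t+1}.$$

As there is no alarm, $d_t<2/5$ at all times after the first restart.

In Variant I the machine never halts. Hence $S=h(c_t)<2/5$ after the first restart. A second restart is then impossible, a contradiction.

In Variant II the machine halts after some number $n_*$ of steps. As $\Delta\to\infty$, we have $\sum_{t\ge t_0}\varepsilon_t=o(1)$. After $n_*+4$ restarts, therefore, $a\le2^{-n_*-3}+o(1)$. For large $\Delta$, the next $n_*$ steps have $a\le1/4$ and are run steps. They lead to $H=h(c_t)>3/5$. This is an alarm, again a contradiction. ∎

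## 5. DIVERGENCE AND CONVERGENCE OF THE FILTERS

We now run any of the three filters on the model of Definition 8. Conditioning on the past means conditioning on the true states, the counts and the particles.

### 5.1 The persistent cases

**Theorem 13.** (Divergence). In a persistent case, the filter diverges.

**Proof.** Fix $N$. Suppose first that, at the end of a period, the true state has norm at most one and all particles lie in $B^{-1}(O)$. Counting periods from this time, the conditional second moments of $\Delta_t$ are bounded uniformly in $t$. By Markov's inequality, we can fix $\bar R$ so large that $\Delta_t\le\log\bar R+t/3$ for all $t$, with probability at least $1/2$.

On this event, Lemma 11 applies to every ancestral line, so all particles tend to infinity at the ends of the periods. The same holds within periods. Indeed, continuing any particle to the end of its period with zero noise and zero counts is a Lipschitz operation, and the result satisfies (6).

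For a fixed $b$, let $\mathcal E_k$ be the event that the true state and at least one particle have norm at most $b$ at time $k$. On $\mathcal E_k$, the situation above is reached within two periods with conditional probability bounded below, uniformly in $k$. To see this, we require the following events.

- The intervening counts are zero, and the true state ends in the unit ball.
- The child of the bounded particle is bounded and has weight bounded below, as Lemma 5(c) allows.
- The other weights at that step sum to at most $2N$. This has probability at least $1/2$, since each weight has mean at most one.
- All $N$ resampling draws select that child.
- The subsequent particles stay bounded, and at the last step they all fall in a fixed ball in $B^{-1}(O)$.

Such a ball exists because $B$ is surjective. The last event has probability bounded below because the importance densities are locally bounded below.

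Hence, on $\mathcal E_k$, the conditional probability that only finitely many $\mathcal E_j$ occur is bounded below. Lévy's zero–one law gives $\mathbb P(\mathcal E_k\text{ infinitely often})=0$, so $\mathbb P(\mathcal E_k)\to0$. Since $b$ is arbitrary and the true states are tight, the filter diverges. ∎

### 5.2 The mortal cases

All limits below are as $N\to\infty$. Put $\Gamma=\ell^9$.

We call $t$ a *low time* if, at step $tp$, some particle has $\|X\|\le\Gamma$, every particle has $\|X\|\le R+\Gamma$, and the true state has norm at most $\log\ell$.

We call $t$ a *recovery time* if, at step $tp$, all particles have $\|x\|\le\ell^{3/4}$, while the true state and at least half of the particles have $\|x\|\le50\log\ell$.

**Lemma 14.** (Low times are frequent). In a mortal case, the interval $(t,t+\ell^6]$ contains a low time with probability $1-o(1)$, uniformly in $t$.

**Proof.** Put $\delta_j=\ell+\max(t-j,0)^{1/4}$. By (5) with fourteenth moments,

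$$\mathbb P(\Delta_j>\delta_j\text{ for some }j\le t+\ell^6)\le C\ell^7(\ell^{-8}+\ell^{-10})=o(1).$$

By Gaussian tail bounds, the true state has norm at most $\log\ell$ throughout the interval with probability $1-o(1)$. Assume that both bounds hold.

Consider an ancestral line ending at time $t$. Let $j\le t$ be the last time at which $\|X_j\|\le e^{\delta_j}$. It exists because $X_0=0$. If $t-j\ge2\delta_j^2$, then Lemma 12 gives a time $j'\in(j,j+\delta_j^2]$ with

$$\|X_{j'}\|\le\delta_j^3\le e^{\delta_j/2}\le e^{\delta_{j'}},$$

which contradicts the choice of $j$. So $t-j<2\delta_j^2$, which implies $t-j\le3\ell^2$ for large $N$. Since $\Psi$ is Lipschitz, every particle satisfies $\log(2+\|X_t\|)\le C\ell^2\le\ell^3$.

Now apply Lemma 12 with $\Delta=\ell^3$ to a line that survives to the end of the interval. At some time in the interval, this line has $\|X\|\le\Gamma$. Throughout the interval, all lines have $\log(2+\|X\|)\le C\ell^6$. By (6) and (9), they therefore satisfy $\|X\|\le R+C\ell^6\le R+\Gamma$. ∎

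**Lemma 15.** (Recovery through large counts). For large $N$, given the past at a low time $t$, the probability that $t+1$ is a recovery time is at least $\exp(-C(\log\ell)^2)$.

**Proof.** Let $Y=\lceil\Gamma^5\rceil$. We require the counts of the coming period to equal $Y$ in the last layer and $0$ before it. We also require every coordinate of the true state to be within $Y^{-1/2}$ of $\log Y$ in the last layer, and within $Y^{-1/2}$ of $0$ before it.

Each required transition has probability at least $\exp(-C(\log\ell)^2)$. By Stirling's formula, each required count then has probability at least $\kappa Y^{-1/2}$. The final true state has norm below $50\log\ell$. It remains to show that, given these counts, the particles meet their conditions with probability bounded below.

With probability $1-o(1)$, all normal variables used by the filter in this period are at most $\ell^{2/3}$ in absolute value.

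At the first step of the period, $m$ equals the amplitude $R$ of the parent. Some parent has $|m|\le\Gamma$, and hence $p(0\mid m)\ge e^{-C\Gamma^2}$. By Lemma 5(c), its child has weight at least $e^{-C\Gamma^2}$ with probability at least $1/3$. On the other hand, for $m\ge0$, splitting the integral at $s=m/2$ gives

$$p(0\mid m)\le e^{-m^2/8}+\exp(-e^{m/2})\le2e^{-m^2/8}.$$

The children of parents with $R>\Gamma^2$ thus have expected total weight at most $2Ne^{-\Gamma^4/8}$. The probability that none of them is resampled is at least

$$\tfrac13-2N^2e^{C\Gamma^2-\Gamma^4/8}\ge\tfrac14.$$

All surviving lines then have $\|X_t\|\le2\Gamma^2$. As long as the bound on the normal variables holds, every later value of $m$ in the period satisfies $|m|\le C\Gamma^2$.

Now consider a step of the last layer. Integration over $|s-\log Y|\le Y^{-1/2}$ gives $p(Y\mid m)\ge e^{-C\Gamma^4}$. If $d=s-\log Y$ satisfies $|d|>1$, then

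$$g(Y\mid s)\le\exp\{-Y(e^d-1-d)\}\le e^{-Y/3}.$$

Children with $|s-\log Y|>1$ therefore have expected total weight at most $Ne^{-Y/3}$. As before, none of them is resampled, with conditional probability at least $1/4$.

Thus, with probability at least $4^{-n-1}-o(1)$, every coordinate of every final particle is within one of $\log Y$, apart from the noise added after its observation in the last layer. This noise affects no weight in the period, so it is independent of the genealogy. For each final particle, it is Gaussian with variance at most $n$ per coordinate. By Markov's inequality, with probability $1-o(1)$ its norm is at most $\log\ell$ for at least half of the particles. It is at most $n\ell^{2/3}$ for all of them. Since $\log Y=45\log\ell+o(1)$, the time $t+1$ is a recovery time. ∎

**Theorem 16.** (Uniform convergence). In a mortal case, the filter converges uniformly.

**Proof.** Let $T=\lceil\exp((\log\ell)^3)\rceil$. For $k\le3Tp$, Lemma 6 with $\mu=\delta_0$ shows that the error is $o(1)$.

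Let $k>3Tp$ and $t_0=\lfloor k/p\rfloor-3T$. Divide the $T$ periods after $t_0$ into blocks of length $\lceil\ell^6\rceil$. By Lemma 14 and Markov's inequality, they contain at least $T/(4\ell^6)$ low times with probability $1-o(1)$. Let $\tau$ be the first recovery time after $t_0$. Applying Lemma 15 at successive low times gives

$$\mathbb P(\tau>t_0+2T)\le o(1)+\big(1-e^{-C(\log\ell)^2}\big)^{T/(4\ell^6)}=o(1).$$

Condition on the past at $\tau\le t_0+2T$. Let $x$ be the true state and $\mu$ the empirical measure of the particles. The future counts have law $\mathbb P^{\delta_x}$, whereas Lemma 6 concerns $\mathbb P^\mu$.

Let $p_x$ and $p_\mu$ be the two densities of the next state, and let $A$ be the next transition matrix. Let $\mu_0$ be $\mu$ conditioned on the ball of radius $50\log\ell$. Then $\mu\ge\mu_0/4$, and convexity gives

$$\int\frac{p_x^2}{p_\mu}\le4\int e^{|A(x-x')|^2}\mu_0(dx')\le e^{C(\log\ell)^2}.$$

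Write $\pi_k^\mu$ for the exact filter started from $\mu$ at step $\tau p$. The Cauchy–Schwarz inequality and Lemma 6 give

$$\mathbb E^{\delta_x}|\pi_k^N\phi-\pi_k^\mu\phi|\le\Big(CT\,e^{C(\log\ell)^2-\kappa\ell^{1/4}}\Big)^{1/2}=o(1).$$

Both $\pi_k^\mu$ and $\pi_k$ are mixtures of filters started from points at step $\tau p$. Since $k-\tau p\ge T$, Lemma 7 gives

$$|\pi_k^\mu\phi-\pi_k\phi|\le C\sum_{j\le k-T}e^{-\kappa(k-j)}\big(\ell+\mathbb E[\|x_j\|\mid y_{1:k}]\big).$$

The right side has expectation at most $C\ell e^{-\kappa T}$. All these bounds are uniform in $k$ and $\phi$, which proves (3). ∎

### 5.3 A constant transition matrix

**Proof of Theorem 3.** The construction of Section 4 is effective. The Turing machine enters only through the numerical values in $c^0$, so $n$, $p$ and the covariates can be taken independent of it. Theorems 13 and 16 give the stated alternatives for periodic $A_k$.

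To make the matrix constant, take a state $\bar x$ with $p$ blocks of dimension $n$, indexed modulo $p$, and set

$$(\bar A\bar x)^{[j]}=A_j\,\bar x^{[j-1]}.$$

Use identity noise covariance, and at step $k$ apply $\beta_k$ to block $k\bmod p$. Then $\bar A^{2p}=0$, and the observed block reproduces the periodic model and its particle filter. In particular, divergence is preserved.

For convergence, define $\tau$ from the observed block as before. The noise in the other blocks is independent of that block, the counts and the genealogy. At $\tau$, the other blocks of each particle and of the true state are therefore centred Gaussian vectors with bounded covariance. With probability $1-o(1)$, their norms are at most $\ell^{3/4}$ for all particles, and at most $50\log\ell$ for the true state and three quarters of the particles.

At least a quarter of the full particles then have norm at most $50\log\ell$, which is the fraction used in the proof of Theorem 16. Lemmas 6 and 7 hold for the enlarged model, so the rest of that proof applies unchanged. ∎

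## 6. CONCLUSION AND DISCUSSION

We have shown that time-uniform convergence of the Laplace, split-Gaussian and optimal particle filters is undecidable for Poisson regression with periodic covariates. Any statement asserting that a program never halts, such as Goldbach's conjecture, is equivalent to the uniform convergence of these filters in an explicitly computable model.

The result also shows that bounded weights are neither necessary nor sufficient for uniform convergence. In all our models the split-Gaussian and optimal weights are at most one, while the Laplace weights are unbounded (Kokkala and Särkkä, 2015, Theorem 9). The three filters nevertheless converge or diverge together.

The theorem concerns multinomial resampling at every step and errors averaged over the model's own data. It does not cover the bootstrap filter or importance distributions from a single step of a non-linear Kalman filter. The models are constructed for the purpose, and their dimension, though fixed, is large. Complete criteria may still exist for narrower classes, such as low-dimensional models or models with constant covariates.
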